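# Residual-based empirical likelihood density estimation: a sharp smoothness threshold for second order bias and variance expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For directly observed data, empirical likelihood weights lower the second order variance of a kernel density estimator. For nonparametric regression residuals, Muhsal and Neumeyer (2010) found an extra first order bias and no general improvement. We modify their estimator by splitting the sample and refitting a location parameter. We assume errors independent of the covariates, an error density with two bounded continuous derivatives, smooth constraints whose envelope has three moments, and a bandwidth of order $n^{-1/5}$. If the regression function is estimated with bounded error at rate $o(n^{-3/10})$, the extra bias disappears, and the $n^{-1}$ term of the variance is never larger than in their expansions. For a smooth kernel, a regular design and a positive error density with finite Fisher information, this term is locally optimal among all estimators that have the bias of the ordinary kernel estimator up to $o(n^{-3/5})$. Under the same conditions, the two expansions can be attained uniformly over an $\alpha$-Hölder ball of regression functions of $d$ covariates if and only if $\alpha>3d/4$.

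AMS Classification: 62G07, 62G08, 62G20

Keywords and Phrases: empirical likelihood, error density, information inequality, nonparametric regression, second order expansions

## 1 Introduction

Suppose that $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. with density $f$ and variance $\sigma^2$, and that we know

$$E[g(\varepsilon_1)]=0 \tag{1.1}$$

for a given function $g:\mathbb R\to\mathbb R^k$. Write $f_n$ for the kernel estimator computed from the $\varepsilon_i$ with bandwidth $h\asymp n^{-1/5}$. The information (1.1) can be used through empirical likelihood weights [see Qin and Lawless (1994) and Owen (2001)]. By a result of Chen (1997), these weights reduce the variance of $f_n(y)$ by $n^{-1}f^2(y)g(y)^\top\Sigma^{-1}g(y)+o(n^{-1})$, where $\Sigma=E[g(\varepsilon_1)g(\varepsilon_1)^\top]$.

Our concern is the regression model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.2}$$

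with errors independent of the covariates, where only the pairs $(X_i,Y_i)$ are observed. The errors are centered, so we take $g_1(z)=z$ as the first constraint. Put

$$D=E[g'(\varepsilon_1)],\qquad J=D^\top\Sigma^{-1}D,\qquad \Delta(y)=f'(y)+f(y)D^\top\Sigma^{-1}g(y).$$

Muhsal and Neumeyer (2010) treat one covariate, a twice differentiable $m$, and Nadaraya–Watson residuals with bandwidth $b\asymp n^{-1/5}$. They compare the unweighted residual-based estimator $\hat f_n$ with its empirical likelihood version $\overline f_n$. According to their expansions, these estimators have the additional biases $b^2Bf'(y)$ and $b^2B\Delta(y)$, where $B$ is a linear functional of $m$. The variances differ from that of $f_n(y)$ by $\hat v(y)/n$ and $\overline v(y)/n$, up to $o(1/n)$. In the present notation (see 3.6),

$$\hat v(y)=\sigma^2f'(y)^2+2yf(y)f'(y),\qquad \overline v(y)=\sigma^2\Delta^2(y)-f^2(y)g(y)^\top\Sigma^{-1}g(y).$$

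Thus estimation of $m$ affects the first order, and the weights need not help.

We construct an empirical likelihood estimator $f_n^*$ with

$$E[f_n^*(y)]=E[f_n(y)]+o(h^3),\qquad \operatorname{Var}(f_n^*(y))=\operatorname{Var}(f_n(y))+\frac{v(y)}n+o\Big(\frac1n\Big), \tag{1.3}$$

where

$$v(y)=v_f(y)=\frac{\Delta^2(y)}J-f^2(y)g(y)^\top\Sigma^{-1}g(y). \tag{1.4}$$

Under the assumptions in the appendix, the results are as follows.

* The expansions (1.3) hold for any covariate distribution and any regression estimator whose error is bounded and has $L_2$ norm $o(n^{-3/10})$ in fourth mean. One always has $v\le\min(\hat v,\overline v)$, and further constraints cannot increase $v$.
* Let the kernel be twice continuously differentiable and the covariate density bounded above and below. Near any positive error density with finite Fisher information, no estimator that satisfies the first relation in (1.3) locally uniformly can improve on $v$ locally uniformly.
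* In the same setting, some estimator satisfies (1.3) uniformly in $f$ and over an $\alpha$-Hölder ball of functions $m$ on $[0,1]^d$ if and only if $\alpha>3d/4$. For $d/3\le\alpha\le3d/4$ we find the exact order of the smallest possible departure from (1.3), and $f_n^*$ attains it.

The tolerance $o(h^3)$ is what gives the $n^{-1}$ term a meaning. Replacing $h$ by $h(1+xh)$ changes the bias by $O(h^3)$ and shifts the coefficient of $n^{-1}$ by a multiple of $x$. Accordingly, our lower bound concerns bias and variance jointly. It is not a minimax bound for the mean squared error.

Compared with Muhsal and Neumeyer (2010), the expansions need a Lipschitz kernel instead of five derivatives, no covariate density, and less smoothness of $m$. We ask more of $g$, namely two derivatives and an envelope with three moments.

The closest later work is Oryshchenko and Smith (2019, Theorem 3.3), on residuals that depend on a finite-dimensional parameter. Formula (1.4) is their variance coefficient for a constant regression function. Their theorem requires $nh^8\to\infty$, which excludes the bandwidth used here. What we add is that this parametric coefficient remains attainable for nonparametric $m$, that it is optimal, and exactly where attainability ends.

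First order theory for the error density is given by Efromovich (2005), Plancade (2009) and Samb (2011). Weighted residuals are also studied by Müller et al. (2005) and Kiwitt et al. (2008). That a nuisance function can govern the second order risk is known in root-$n$ problems [see Golubev and Härdle (2000) and Dalalyan et al. (2006), and see Escanciano and Terschuur (2026) for the variance cost of second order bias correction]. Information inequalities for nonparametric bias and variance appear in Brown and Farrell (1990) and Derumigny and Schmidt-Hieber (2023). We combine this approach with the missing information identity [see Louis (1982)].

Section 2 defines the estimator. Section 3 contains the expansions, the lower bound and the comparison with earlier estimators. Examples follow in section 4, and the assumptions are collected in the appendix.

## 2 Definition of the estimators

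With $K_h(z)=K(z/h)/h$, the infeasible benchmark is

$$f_n(y)=\frac1n\sum_{i=1}^nK_h(\varepsilon_i-y).$$

The extra bias of $\hat f_n$ and $\overline f_n$ comes from the average error of the regression estimator, which acts like a common shift of the residuals. We therefore treat their location as unknown and estimate it from all the constraints, as in the estimating equation approach of Qin and Lawless (1994).

For real numbers $e_1,\dots,e_N$ with mean $\bar e$, let $\hat g(u)$, $\hat D(u)$ and $\hat\Sigma(u)$ be the averages of $g$, $g'$ and $gg^\top$ over the points $e_i-u$. Put $s=n^{-1/2}\log n$ and

$$\hat\theta=\bar e+\frac{\hat D(\bar e)^\top\hat\Sigma(\bar e)^{-1}\hat g(\bar e)}{\hat D(\bar e)^\top\hat\Sigma(\bar e)^{-1}\hat D(\bar e)}. \tag{2.1}$$

The fraction is replaced by zero if it is undefined or exceeds $s$ in absolute value. Let $\hat\eta$ maximize

$$\frac1N\sum_{i=1}^N\log\big(1+\eta^\top g(e_i-\hat\theta)\big) \tag{2.2}$$

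over the set where all logarithms are defined. Unless the maximizer exists, is unique and has norm at most $s$, put $\hat\eta=0$. Define

$$f^\circ(y)=\sum_{i=1}^Np_iK_h(e_i-\hat\theta-y),\qquad p_i=\frac1{N(1+\hat\eta^\top g(e_i-\hat\theta))}. \tag{2.3}$$

The weights are positive and sum to one, so $f^\circ$ is a density. It does not change when a constant is added to all the $e_i$. The safeguards at level $s$ allow us to expand the actual moments of the estimator.

Following Schick (1986), split the indices into two parts $I_1,I_2$ of sizes $N_1=\lfloor n/2\rfloor$ and $N_2=n-N_1$. Let $\hat m_l$ be a regression estimator computed from the observations outside $I_l$. Let $f_l^\circ$ be (2.3) applied to the residuals $Y_i-\hat m_l(X_i)$, $i\in I_l$. Our estimator is

$$f_n^*(y)=\frac{N_1}nf_1^\circ(y)+\frac{N_2}nf_2^\circ(y).$$

## 3 Asymptotic results

Throughout, $y$ is fixed and $n$ is sufficiently large. Positive constants $c,C$ may change from line to line. They depend only on $y$ and on the fixed functions and constants in the assumptions, so all bounds are uniform over the class $\mathcal F(L)$ of assumption 3. We write $O_2(x)$ for a random quantity with $L_2$ norm at most $Cx$, and we put $\rho=n^{-1/8}$.

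The first coordinate of $D$ is one, so $J\ge1/L$. Define

$$\lambda=\Sigma^{-1}\Big(\frac{\Delta(y)}JD-f(y)g(y)\Big).$$

Direct calculation gives

$$\lambda^\top D=f'(y),\qquad \lambda^\top\Sigma\lambda+2f(y)\lambda^\top g(y)=v(y). \tag{3.1}$$

Besides Bernstein's inequality we use three standard bounds for the mean $\bar\xi$ of $N$ i.i.d. centered variables:

$$P(|\bar\xi|>x)\le \frac{CE|\xi_1|^3}{N^2x^3}+2e^{-cNx^2/E\xi_1^2},\qquad E|\bar\xi|^{3/2}\le\frac{2E|\xi_1|^{3/2}}{N^{1/2}},\qquad E|\bar\xi|^3\le\frac{CE|\xi_1|^3}{N^{3/2}}. \tag{3.2}$$

The first is due to Fuk and Nagaev (1971), the second to von Bahr and Esseen (1965), and the third follows from the Marcinkiewicz–Zygmund inequality. Since $K$ is Lipschitz with compact support, we also have

$$\int\big(K_h(z+u)-K_h(z)\big)^2dz\le u^2\int (K_h')^2\le Cu^2h^{-3}. \tag{3.3}$$

**3.1 (The estimator based on perturbed i.i.d. data)** Given one half of the sample, the residuals in the other half are errors plus independent perturbations. We treat this situation first.

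**Lemma 1.** *Suppose assumptions 2–4 hold and $n/3\le N\le n$. Let $e_i=\varepsilon_i+U_i$, where the $U_i$ are i.i.d. and independent of the errors, with $EU_i=0$, $EU_i^2=\tau^2$ and $|U_i|\le2A$. Then*

$$f^\circ(y)=\frac1N\sum_{i=1}^N\big(K_h(e_i-y)+\lambda^\top g(\varepsilon_i)\big)+O_2(\tau^2+s\rho).$$

*Proof.* Put $G_i=G(\varepsilon_i)$. For $|u|\le1$, the values of $g,g',g''$ at $e_i-u$ are bounded by $CG_i$. Let $\tilde g=\hat g(0)$ and $Z=|\tilde g-E\tilde g|$, and note that $|\bar e|\le Z$. Taylor's formula and the independence and centering of $U_i$ give

$$|E\tilde g|\le C\tau^2,\qquad \tilde g-\frac1N\sum_ig(\varepsilon_i)=O_2(\tau^2+\tau n^{-1/2})=O_2(\tau^2+s\rho). \tag{3.4}$$

From (3.2), integrating the tail bound for the second assertion, we obtain

$$EZ^3\le Cn^{-3/2},\qquad E[Z^2 1\{Z>s\}]\le Cn^{-3/2}\le C(s\rho)^2. \tag{3.5}$$

*Step 1: the location and the multiplier.* Let $\theta_0=J^{-1}D^\top\Sigma^{-1}\tilde g$ and $\eta_0=\Sigma^{-1}(\tilde g-D\theta_0)$. We show that

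$$|\hat\theta-\theta_0|+|\hat\eta-\eta_0|=O_2(\tau^2+s\rho). \tag{3.6}$$

Because of the safeguards, the left side never exceeds $C(s+Z+\tau^2)$. Let $\kappa\in(0,1)$ be a small constant, chosen below. If $\tau^2>\kappa s$, this crude bound proves (3.6).

Suppose therefore that $\tau^2\le\kappa s$, and let $\Omega$ be the event on which

$$Z\le\kappa s,\qquad |\hat\Sigma(0)-\Sigma|+|\hat D(0)-D|\le\rho,\qquad \frac1N\sum_iG_i^3\le n^{1/4}.$$

The first condition fails with probability $O(n^{-1/2})$ by (3.2). The means of $\hat\Sigma(0)$ and $\hat D(0)$ are within $O(\tau)=o(\rho)$ of $\Sigma$ and $D$. Hence the second condition fails with probability $O(n^{-1/2}\rho^{-3/2})=O(n^{-5/16})$, again by (3.2). The third fails with probability $O(n^{-1/4})$ by Markov's inequality. So $P(\Omega^c)=O(\rho^2)$. By the crude bound and (3.5), the contribution of $\Omega^c$ to (3.6) is $O_2(s\rho)$.

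On $\Omega$ we have $|\tilde g|\le C\kappa s$ with $C$ independent of $\kappa$. Since $G_i\ge1$ and $sn^{1/4}=o(\rho)$, uniformly in $|u|\le2s$,

$$\hat\Sigma(u)=\Sigma+O(\rho),\qquad \hat D(u)=D+O(\rho),\qquad \hat g(u)=\tilde g-uD+O(s\rho).$$

The fraction in (2.1) therefore equals $\theta_0-\bar e+O(s\rho)$. For small $\kappa$ its absolute value is below $s$. Consequently

$$\hat\theta=\theta_0+O(s\rho),\qquad \hat g(\hat\theta)=\Sigma\eta_0+O(s\rho).$$

Moreover, $\max_iG_i\le n^{5/12}$ on $\Omega$, so $\max_i|\eta^\top g(e_i-\hat\theta)|\le1/2$ whenever $|\eta|\le s$. We have $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$. On the sphere $|\eta|=s$ the function (2.2) is thus at most $C\kappa s^2-s^2/(8L)$, which is negative for small $\kappa$. The function is strictly concave and vanishes at zero. It therefore has a unique maximizer, and this maximizer has norm less than $s$.

Inserting $(1+x)^{-1}=1-x+x^2/(1+x)$ in the first order condition gives

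$$\hat\Sigma(\hat\theta)\hat\eta=\hat g(\hat\theta)+O(s^2n^{1/4}).$$

Hence $\hat\eta=\eta_0+O(s\rho)$ on $\Omega$, and (3.6) follows.

*Step 2: the random shift.* Let

$$F(u)=\frac1N\sum_iK_h(e_i-u-y),\qquad \mu(u)=EF(u)=E\int K(x)f(y+u+hx-U_1)\,dx.$$

Then $|\mu''|\le L$, $\mu'(0)=f'(y)+O(h+\tau)$ and $\mu(0)=f(y)+O(h^2+\tau^2)$.

For $u\ne0$, the terms averaged in $(F(u)-F(0))/u$ are bounded by $Ch^{-2}$. By (3.3) their second moments are at most $Ch^{-3}$. Bernstein's inequality shows that this average deviates from its mean by more than $\rho$ with probability at most

$$2\exp(-cnh^3\rho^2)\le2\exp(-cn^{3/20}).$$

Apply this on a grid of mesh $n^{-2}$ in $[-1,1]$, and use that $F$ and $\mu$ have Lipschitz constants $O(h^{-2})$. Also $P(Z>1/2)=O(n^{-2})$ by (3.2). Outside an event of probability $O(n^{-2})$, we thus have $|\hat\theta|\le1$ and

$$|F(u)-F(0)-\mu(u)+\mu(0)|\le\rho|u|+n^{-1}\qquad\text{for all }|u|\le1.$$

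In that case

$$|F(\hat\theta)-F(0)-f'(y)\hat\theta|\le C\big((\rho+\tau)|\hat\theta|+|\hat\theta|^{3/2}+n^{-1}\big).$$

The right side is $O_2(\tau^2+s\rho)$, because $E|\hat\theta|^3\le Cs^3$. On the exceptional event the left side is at most $C(h^{-1}+Z1\{Z>s\})$, which contributes $O_2((nh)^{-1}+s\rho)=O_2(s\rho)$. Therefore

$$F(\hat\theta)=F(0)+f'(y)\hat\theta+O_2(\tau^2+s\rho). \tag{3.7}$$

*Step 3: the weights.* In every nonzero term of (2.3) we have $g(e_i-\hat\theta)=g(y)+O(h)$. Since $K\ge0$ and $|\hat\eta|\le s=o(h)$, it follows that

$$f^\circ(y)=F(\hat\theta)\big(1-\hat\eta^\top g(y)+O(sh)\big).$$

By (3.7) and $\operatorname{Var}F(0)\le C/(nh)$, we have $F(\hat\theta)=f(y)+O_2(h+\tau^2)$. Together with (3.6) and (3.7) this gives

$$f^\circ(y)=F(0)+f'(y)\theta_0-f(y)g(y)^\top\eta_0+O_2(\tau^2+s\rho).$$

The two middle terms add up to $\lambda^\top\tilde g$, and (3.4) completes the proof. $\square$

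**3.2 (Bias, variance and mean squared error of the residual-based estimator)** Assumption 5 bounds the squared error of the regression estimators by a sequence $a_n=O(h^2)$. Put

$$\omega_n=h^{-3}\big(a_n+n^{-5/8}\log n\big).$$

**Theorem 1.** *Under assumptions 1–5,*

$$\begin{aligned}
E[f_n^*(y)]&=E[f_n(y)]+O(h^3\omega_n),\\
\operatorname{Var}(f_n^*(y))&=\operatorname{Var}(f_n(y))+\frac{v(y)}n+O\Big(\frac{\omega_n+\sqrt{\omega_n}}n\Big),\\
\operatorname{mse}(f_n^*(y))&=\operatorname{mse}(f_n(y))+\frac{v(y)}n+O\Big(\frac{\omega_n+\sqrt{\omega_n}}n\Big).
\end{aligned}$$

*In particular, (1.3) holds if $a_n=o(n^{-3/5})$.*

*Proof.* Let $E_l$ denote expectation given the observations outside $I_l$. By translation invariance, $f_l^\circ$ may be computed from $e_i=\varepsilon_i+U_i$, $i\in I_l$, where

$$U_i=(m-\hat m_l)(X_i)-\int(m-\hat m_l)\,dP_X.$$

Lemma 1 applies conditionally, with $\tau=\tau_l$. For every integrable function $\varphi$,

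$$|E_l\varphi(e_i)-E\varphi(\varepsilon_i)|=\Big|\int\varphi(z)E_l[f(z-U_i)-f(z)]\,dz\Big|\le\frac L2\tau_l^2\int|\varphi|. \tag{3.8}$$

Put $\delta_i=K_h(e_i-y)-K_h(\varepsilon_i-y)$. By (3.8) and (3.3),

$$|E_l\delta_i|\le C\tau_l^2,\qquad E_l\delta_i^2\le C\tau_l^2h^{-3}.$$

Lemma 1 and assumption 5 now give $f_n^*(y)=S_n+W_1+W_2+R_n$, where

$$S_n=f_n(y)+\frac1n\sum_{i=1}^n\lambda^\top g(\varepsilon_i),\qquad W_l=\frac1n\sum_{i\in I_l}(\delta_i-E_l\delta_i),\qquad R_n=O_2(h^3\omega_n).$$

As $E_lW_l=0$, the assertion on the expectation follows.

By (3.1), $\operatorname{Var}S_n=\operatorname{Var}f_n(y)+(v(y)+O(h))/n$, and $h=O(\omega_n)$. Further, $EW_l^2\le C\omega_n/n$. Since $\omega_n\le C/h$ and $h^5\asymp1/n$, also $ER_n^2\le C\omega_n/n$. The Cauchy–Schwarz inequality yields

$$|\operatorname{Cov}(S_n,R_n)|\le Ch^5\omega_n,\qquad |\operatorname{Cov}(S_n-f_n(y),W_l)|\le C\sqrt{\omega_n}/n.$$

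It remains to bound the covariance of $f_n(y)$ and $W_l$, for which Cauchy–Schwarz is too crude. The terms of $f_n(y)$ outside $I_l$ contribute nothing, because $E_lW_l=0$. For $i\in I_l$ we use the identity

$$2\delta_iK_h(\varepsilon_i-y)=K_h^2(e_i-y)-K_h^2(\varepsilon_i-y)-\delta_i^2.$$

With (3.8), it shows that the conditional covariance of $\delta_i$ and $K_h(\varepsilon_i-y)$ is $O(\tau_l^2h^{-3})$. Different indices in $I_l$ are conditionally independent, so $\operatorname{Cov}(f_n(y),W_l)=O(\omega_n/n)$. This proves the variance formula.

Finally, the bias of $f_n(y)$ is $O(h^2)$. The squared biases therefore differ by $O(h^5\omega_n+h^6\omega_n^2)=O(\omega_n/n)$. $\square$

**3.3 (The regression estimator)** Since $m$ is needed only up to an additive constant, a robust loss may be used even for asymmetric errors. The following standard net argument then verifies assumption 5 without further moment or design conditions.

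**Lemma 2.** *Suppose assumptions 1–4 hold. Let $\mathcal M$ be a uniformly bounded class of measurable functions that, for each $\delta\in(0,1]$, is covered by $\exp(C\delta^{-p})$ supremum norm balls of radius $\delta$, where $0<p\le3$. Then there are estimators that satisfy assumption 5 with $a_n=Cn^{-2/(2+p)}$, uniformly in $m\in\mathcal M$, $f\in\mathcal F(L)$ and $P_X$.*

*Proof.* Let $\Lambda(x)=(1+x^2)^{1/2}$ and $\Psi(u)=E\Lambda(\varepsilon_1-u)$. We have $\Psi(u)\ge|u|$ and $\Psi(0)\le1+L$, so $\Psi$ has a minimizer $u_0$ with $|u_0|\le1+L$. On bounded sets, $\Psi''(u)=E(1+(\varepsilon_1-u)^2)^{-3/2}$ lies in $[c,1]$.

Take $\delta=n^{-1/(2+p)}$ and a $\delta$-net $\mathcal N$ of $\{m+u:m\in\mathcal M,\ |u|\le1+L\}$ with $\log|\mathcal N|\le Cn\delta^2$. Let $\hat m_l$ minimize $\sum_{i\notin I_l}\Lambda(Y_i-r(X_i))$ over $r\in\mathcal N$. The variables

$$\xi_i(r)=\Lambda(Y_i-r(X_i))-\Lambda(\varepsilon_i-u_0)$$

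are uniformly bounded and satisfy

$$E\xi_i(r)^2\le\int(r-m-u_0)^2dP_X\asymp E\xi_i(r).$$

By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$ their averages over $i\notin I_l$ obey

$$|\bar\xi(r)-E\xi_1(r)|\le\tfrac12E\xi_1(r)+C(\delta^2+x/n)\qquad\text{for all }r\in\mathcal N.$$

Comparing $\hat m_l$ with the net point nearest to $m+u_0$ gives $\tau_l^2\le C(\delta^2+x/n)$ on this event. Integration over $x$ proves the claim. $\square$

For the Hölder ball $\mathcal H(\alpha,R)$ on $[0,1]^d$, defined in the appendix, the covering condition holds with $p=d/\alpha$ [see van der Vaart and Wellner (1996), Theorem 2.7.1]. For $\alpha\ge d/3$ we obtain $a_n=Cn^{-2\alpha/(2\alpha+d)}$. This is $o(n^{-3/5})$ precisely when $\alpha>3d/4$.

**3.4 (A lower bound for arbitrary estimators)** Let $f_0$ be as in assumption 6, let $\alpha,R>0$, and put

$$\mathcal P_n=\{(f,m):f\in\mathcal F(L),\ \|f-f_0\|_\infty\le h^2,\ m\in\mathcal H(\alpha,R)\}.$$

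For a statistic $T$ of the observations with finite variance on $\mathcal P_n$, define

$$B_n(T)=h^{-3}\sup_{\mathcal P_n}|ET-Ef_n(y)|,\qquad V_n(T)=\sup_{\mathcal P_n}\big\{n\operatorname{Var}T-n\operatorname{Var}f_n(y)-v_f(y)\big\}.$$

**Theorem 2.** *Under assumptions 1–4 and 6 there are constants $c,C>0$ such that*

$$\inf_T\big\{V_n(T)+CB_n(T)\big\}\ge c\,n^{3/5}\min\big(n^{-2\alpha/(2\alpha+d)},\,n^{-2/5}\big)-o(1).$$

*In particular, $B_n(T_n)\to0$ implies $\liminf V_n(T_n)\ge0$. This lower limit is positive if $\alpha=3d/4$. If $\alpha<3d/4$, then $V_n(T_n)\to\infty$ whenever $B_n(T_n)$ is bounded.*

*Proof.* We always have $V_n(T)\ge-C/h$, and the claimed lower bound is $O(1/h)$. After enlarging $C$, it therefore suffices to consider $B_n(T)\le1/h$.

The quantities $\Sigma,D,J,\Delta,\lambda$ now refer to $f_0$. We write $E_0$ for integration against $f_0$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(f_0)$. Put

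$$\gamma=\Delta(y)/J,\qquad \Gamma=(1,g^\top)^\top,\qquad \psi=\lambda^\top g-f_0(y),\qquad \phi_n=K_h(\cdot-y)+\psi.$$

The definition of $\lambda$ and (3.1) give

$$E_0[\Gamma\phi_n]\to(0,\gamma D^\top)^\top,\qquad \|\phi_n\|^2=n\operatorname{Var}_{f_0}f_n(y)+v_{f_0}(y)+o(1). \tag{3.9}$$

*Step 1: a path that satisfies the constraints exactly.* The matrix $E_0[\Gamma\Gamma^\top]$ is invertible, and smooth compactly supported functions are dense in $L_2(f_0)$. Hence there is a smooth compactly supported $\chi:\mathbb R\to\mathbb R^{k+1}$ with $E_0[\Gamma\chi^\top]=I$.

Fix $\epsilon>0$ and a smooth compactly supported function $u$ with $\|u-\psi\|\le\epsilon$. Below, $O$- and $o$-terms may depend on $u$, but they are uniform in $t$ and $T$. The constants $c,C$ and a small constant $\kappa>0$ do not depend on $\epsilon$ or $u$.

For $0\le t\le t_n=\kappa h^3$ define

$$q_t=f_0(1+r_t),\qquad r_t=t\big(K_h(\cdot-y)+u\big)+\beta(t)^\top\chi,$$

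where $\beta(t)$ solves

$$\int\Gamma(z-\gamma t)q_t(z)\,dz=(1,0,\dots,0)^\top. \tag{3.10}$$

This is a linear system whose matrix is $I$ at $t=0$. Its coefficients have two $t$-derivatives that are bounded uniformly in $n$. So $\beta$ is well defined, $\beta(0)=0$, and $\beta'(t)=\beta'(0)+O(t)$.

Let $w=\partial_tr_t|_{t=0}$. Differentiating (3.10) and using (3.9), we find

$$E_0[\Gamma w]=(0,\gamma D^\top)^\top,\qquad \beta'(0)=E_0[\Gamma(\psi-u)]+o(1),\qquad \|w-\phi_n\|\le C\epsilon+o(1). \tag{3.11}$$

With primes now denoting derivatives in $z$, we have uniformly

$$|r_t|\le\kappa h^2\|K\|_\infty+O(h^3),\qquad r_t'=O(h),\qquad |r_t''|\le\kappa\|K''\|_\infty+o(1).$$

By (3.10), $f_t=q_t(\cdot+\gamma t)$ is a density that satisfies (1.1). By dominated convergence, the integrals of $G^3$, $gg^\top$ and $g'$ against $f_t$ tend to those against $f_0$. For small $\kappa$ it follows that $f_t\in\mathcal F(L)$ and $\|f_t-f_0\|_\infty\le h^2$. Moreover $v_{f_t}(y)\to v_{f_0}(y)$, and $n\operatorname{Var}f_n(y)$ changes by $O(h)$. Thus

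$$n\operatorname{Var}_{f_t}f_n(y)+v_{f_t}(y)=\|\phi_n\|^2+o(1). \tag{3.12}$$

Let $\vartheta(t)=\int K_h(z-y)f_t(z)\,dz$. We have $r_t=tw+O(t^2)$, and $q_t'=f_0'(y)+O(h)$ on $[y-2h,y+2h]$. Also $\langle\psi,w\rangle=\gamma\lambda^\top D=\gamma f_0'(y)$ by (3.11) and (3.1). Hence

$$\frac{\vartheta(t_n)-\vartheta(0)}{t_n}=\langle K_h(\cdot-y),w\rangle+\gamma f_0'(y)+o(1)=\langle\phi_n,w\rangle+o(1). \tag{3.13}$$

The score of the path is $\ell_t=\partial_tr_t/(1+r_t)$. The bounds on $r_t$ and $r_t'$, together with $\|w\|^2=O(1/h)$, give

$$\int\ell_t^2q_t=\|w\|^2+o(1),\qquad \sup_z|\ell_t'(z)-K_h'(z-y)|=O(1),\qquad \int\frac{(q_t')^2}{q_t}\le C. \tag{3.14}$$

*Step 2: the information lost by not knowing $m$.* Put

$$\bar\alpha=\max(\alpha,d/3),\qquad b=1/\lceil n^{1/(2\bar\alpha+d)}\rceil,\qquad a=\kappa b^{\bar\alpha}.$$

For small $\kappa$,

$$2a\le h,\qquad na^2b^d\le\kappa^2,\qquad nb^dh\to\infty,\qquad a^2\asymp\min\big(n^{-2\alpha/(2\alpha+d)},n^{-2/5}\big). \tag{3.15}$$

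Divide $[0,1]^d$ into $b^{-d}$ cubes of side $b$. Take a smooth nonzero function $\Phi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\Phi_j(x)=\Phi((x-x_j)/b)$, where $x_j$ is the lower corner of cube $j$. For independent uniform signs $\xi_j$ put $m_\xi=a\sum_j\xi_j\Phi_j$. Generate

$$Y_i=m_\xi(X_i)+Z_i,$$

where the $Z_i$ are i.i.d. with density $q_t$, independent of the covariates and the signs. Given $\xi$, this is model (1.2) with parameter $(f_t,m_\xi+\gamma t)$. Since $ab^{-\alpha}\le\kappa$, the parameter lies in $\mathcal P_n$ for small $\kappa$.

Let $S=\sum_i\ell_t(Y_i-m_\xi(X_i))$. The score for $t$ in the mixture over $\xi$ is $\bar S=E[S\mid\text{data}]$, and

$$E\bar S^2=n\int\ell_t^2q_t-E\operatorname{Var}(S\mid\text{data}). \tag{3.16}$$

The likelihood factorizes over the cubes, so the signs remain independent given the data. Let $\pi_j=P(\xi_j=1\mid\text{data})$ and

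$$H_j=\sum_i\big\{\ell_t(Y_i-a\Phi_j(X_i))-\ell_t(Y_i+a\Phi_j(X_i))\big\}.$$

Then $\operatorname{Var}(S\mid\text{data})=\sum_j\pi_j(1-\pi_j)H_j^2$.

Fix $j$ and all the other signs. Let $p_\pm$ be the densities of the data for $\xi_j=\pm1$, let $E_+$ be expectation under $p_+$, and let $\mathrm{TV}$ be the total variation distance between them. As $\pi_j=p_+/(p_++p_-)$, the expectation of the $j$th term is

$$\int\frac{p_+p_-}{2(p_++p_-)}H_j^2\ge\frac14\int\min(p_+,p_-)H_j^2\ge\frac14\Big(E_+H_j^2-\big(\mathrm{TV}\cdot E_+H_j^4\big)^{1/2}\Big). \tag{3.17}$$

Put $\nu_i=2a\Phi_j(X_i)\in[0,h]$, so that $E\nu_i^2\asymp a^2b^d$. The Hellinger bound for product measures, (3.14) and (3.15) yield

$$\mathrm{TV}^2\le nE\int\Big(\sqrt{q_t(z+\nu_1)}-\sqrt{q_t(z)}\Big)^2dz\le\frac n4E\nu_1^2\int\frac{(q_t')^2}{q_t}\le C\kappa^2,$$

with $C$ independent of $\kappa$. We choose $\kappa$ so that $\mathrm{TV}\le1/100$.

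Under $p_+$, the variable $H_j$ is the sum of the i.i.d. variables $\zeta_i=\ell_t(Z_i)-\ell_t(Z_i+\nu_i)$. By (3.14),

$$\zeta_i=K_h(Z_i-y)-K_h(Z_i+\nu_i-y)+O(\nu_i),\qquad |\zeta_i|\le Cah^{-2}.$$

The function $x\mapsto x^{-2}\int(K(z+x)-K(z))^2dz$ is continuous and positive on $(0,1]$, and it tends to $\int(K')^2>0$ at zero. It is therefore bounded below by a positive constant. Since $q_t\ge f_0(y)/2$ on $[y-2h,y+2h]$, we obtain $E_+[\zeta_i^2\mid X_i]\ge c\nu_i^2h^{-3}$. Hence

$$E_+H_j^2\ge nE_+\zeta_1^2\ge cnb^da^2h^{-3}.$$

It follows that

$$nE_+\zeta_1^4\le Ca^2h^{-4}E_+H_j^2\le\frac C{nb^dh}(E_+H_j^2)^2.$$

Expanding the fourth moment of the centered sum and using (3.15), we get

$$E_+H_j^4\le24(E_+H_j^2)^2+128\,nE_+\zeta_1^4\le25(E_+H_j^2)^2.$$

So (3.17) is at least $E_+H_j^2/8$. Summing over the cubes and using (3.14) and (3.16) gives

$$n^{-1}E\bar S^2\le\|w\|^2-ca^2h^{-3}+o(1). \tag{3.18}$$

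*Step 3: the information inequality.* Let $M(t)$ be the expectation of $T$ under the mixture. For fixed $n$, the ratio $q_t/f_0$ and its $t$-derivative are bounded. Hence $M$ is differentiable, with $M'(t)=\operatorname{Cov}(T,\bar S)$.

We have $|M(t)-\vartheta(t)|\le h^3B_n(T)$. By (3.13) and the mean value theorem, some $t\in(0,t_n)$ satisfies

$$M'(t)\ge\langle\phi_n,w\rangle-2B_n(T)/\kappa-o(1).$$

At this $t$, the inequality $\operatorname{Var}(T-\bar S/n)\ge0$ and (3.18) show that the variance under the mixture obeys

$$\begin{aligned}
n\operatorname{Var}T&\ge2\langle\phi_n,w\rangle-\|w\|^2+ca^2h^{-3}-CB_n(T)-o(1)\\
&=\|\phi_n\|^2-\|\phi_n-w\|^2+ca^2h^{-3}-CB_n(T)-o(1).
\end{aligned}$$

On the other hand, conditioning on $\xi$ and using (3.12) gives

$$n\operatorname{Var}T\le\|\phi_n\|^2+V_n(T)+nh^6B_n(T)^2+o(1).$$

Here $nh^6B_n(T)^2\le CB_n(T)$, because $B_n(T)\le1/h$. With (3.11) we conclude that

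$$V_n(T)+CB_n(T)\ge ca^2h^{-3}-C\epsilon^2-o(1)$$

uniformly in $T$. Since $\epsilon$ is arbitrary, the theorem follows from (3.15). $\square$

**3.5 (The smoothness threshold)** We measure the departure of an estimator $T$ from (1.3) by

$$\mathcal D_n(T)=\sup_{f\in\mathcal F(L),\ m\in\mathcal H(\alpha,R)}\Big\{h^{-3}|ET-Ef_n(y)|+\big|n\operatorname{Var}T-n\operatorname{Var}f_n(y)-v_f(y)\big|\Big\},$$

with the value $\infty$ if a second moment is infinite.

**Corollary.** *Suppose assumptions 1–4 and 6 hold, and let $f_n^*$ use the regression estimator of Lemma 2.*

*(i) If $\alpha>3d/4$, then $\mathcal D_n(f_n^*(y))\to0$.*

*(ii) If $\alpha\le3d/4$, then $\liminf_n\inf_T\mathcal D_n(T)>0$.*

*(iii) If $d/3\le\alpha\le3d/4$, then*

$$\inf_T\mathcal D_n(T)\asymp\mathcal D_n(f_n^*(y))\asymp n^{(3d-4\alpha)/(10\alpha+5d)}.$$

*Proof.* For $\alpha\ge d/3$, Lemma 2 gives $\omega_n\asymp n^{(3d-4\alpha)/(10\alpha+5d)}+n^{-1/40}\log n$. Theorem 1 then yields the upper bounds. The lower bounds follow from Theorem 2, since $V_n(T)+CB_n(T)\le(1+C)\mathcal D_n(T)$. $\square$

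**3.6 (Comparison with the earlier estimators)** For $x\in\mathbb R^k$ let

$$Q(x)=x^\top\Sigma x+2f(y)x^\top g(y).$$

Adding $n^{-1}\sum_ix^\top g(\varepsilon_i)$ to $f_n(y)$ changes its variance by $Q(x)/n+o(1/n)$. The vector $\Sigma\lambda+f(y)g(y)$ is a multiple of $D$, so (3.1) implies

$$Q(x)=v(y)+(x-\lambda)^\top\Sigma(x-\lambda)\qquad\text{whenever }x^\top D=f'(y). \tag{3.19}$$

Let $\iota=(1,0,\dots,0)^\top$. The linear terms in expansions (3.4) and (3.10) of Muhsal and Neumeyer (2010) correspond to

$$x=f'(y)\iota\quad\text{for }\hat f_n,\qquad x=\Delta(y)\iota-f(y)\Sigma^{-1}g(y)\quad\text{for }\overline f_n.$$

Evaluating $Q$ at these vectors gives $\hat v(y)$ and $\overline v(y)$. Both vectors satisfy $x^\top D=f'(y)$. Hence

$$v(y)\le\hat v(y),\qquad \overline v(y)-v(y)=(\sigma^2-J^{-1})\Delta^2(y)\ge0.$$

By (3.19), $v(y)$ is the minimum of $Q$ on a hyperplane. Appending a constraint enlarges the set over which the minimum is taken, and so cannot increase $v(y)$.

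The removal of the bias matters in first order. The constant $B$ changes sign when $m$ is replaced by $-m$. For at least one of these two functions, the leading squared bias stated for $\overline f_n$ therefore exceeds that of $f_n^*$ by at least $b^4B^2\Delta^2(y)$, where $b$ is again the Nadaraya–Watson bandwidth. Unless it vanishes, this amount is of order $n^{-4/5}$. For a particular $m$ and $y$ the two biases of $\overline f_n$ may offset each other, so we do not claim a smaller mean squared error in every single case.

## 4 Examples

**4.1 (Centered errors)** For $g(z)=z$ we may take $G(z)=1+|z|$, so three error moments suffice. Here $\hat\theta=\bar e$ and $\hat\eta=0$. The estimator is the kernel estimator of the residuals, centered within each half, and $v=\hat v=\overline v$.

The extra bias of $\overline f_n$ is proportional to $\Delta(y)=f'(y)+yf(y)/\sigma^2$, which vanishes identically only for normal errors. The estimator $f_n^*$ is free of this bias for every $f\in\mathcal F(L)$.

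**4.2 (Centered errors with known variance)** Let $g(z)=(z,z^2-\sigma^2)^\top$, assume six error moments, and write $\mu_j=E\varepsilon_1^j$. Then $D=(1,0)^\top$ and $J^{-1}=\sigma^2-\mu_3^2/(\mu_4-\sigma^4)$. Minimizing $Q$ over the second coordinate gives

$$v(y)=\hat v(y)-\frac{\big(\mu_3f'(y)+(y^2-\sigma^2)f(y)\big)^2}{\mu_4-\sigma^4}=\overline v(y)-\frac{\mu_3^2\Delta^2(y)}{\mu_4-\sigma^4}.$$

For $\mu_3=0$ this is the variance reduction found by Muhsal and Neumeyer (2010, section 4.2). For $\mu_3\ne0$ the new coefficient is strictly smaller than $\overline v(y)$ wherever $\Delta(y)\neq0$.

**4.3 (Classes of regression functions)** With one covariate, (1.3) holds for every Hölder exponent above $3/4$ and every design on $[0,1]$. The same is true for additive models with a fixed number of such components, since Lemma 2 applies with $p=1/\alpha$.

For unstructured regression functions with $\alpha=2$, under assumption 6, the expansions are uniformly attainable for $d\le2$. For $d\ge3$ no estimator attains them uniformly.

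## A Assumptions

1. The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $X_i$ is independent of $\varepsilon_i$. The covariate has an arbitrary distribution $P_X$ on a measurable space.

2. The function $g$ is twice continuously differentiable, and $g_1(z)=z$. There is a continuous function $G\ge1$ with $\max(|g|,|g'|,|g''|)\le G$ and $\sup_{z\in\mathbb R,\,|u|\le1}G(z+u)/G(z)<\infty$.

3. The error density belongs to $\mathcal F(L)$. This is the class of twice continuously differentiable densities $f$ with
$$\max_{j=0,1,2}\|f^{(j)}\|_\infty\le L,\qquad \int gf=0,\qquad \int G^3f\le L,$$
for which the smallest eigenvalue of $\Sigma=\int gg^\top f$ is at least $1/L$.

4. The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$. The sequence $nh^5$ is bounded away from zero and infinity.

5. (Theorem 1 only.) For a constant $A$ and $l=1,2$, the jointly measurable estimators $\hat m_l$ satisfy $\|\hat m_l-m\|_\infty\le A$ and
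$$(E\tau_l^4)^{1/2}\le a_n\le Ah^2,\qquad\text{where }\ \tau_l^2=\min_{u\in\mathbb R}\int(\hat m_l-m-u)^2\,dP_X.$$

6. (Lower bounds only.) The kernel is twice continuously differentiable on $\mathbb R$. The distribution $P_X$ has a density on $[0,1]^d$ that is bounded and bounded away from zero. For some $L_0<L$ there is an everywhere positive density $f_0\in\mathcal F(L_0)$ with $\int(f_0')^2/f_0<\infty$.

The ball $\mathcal H(\alpha,R)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $R$, and whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $R$.

## B References

B. von Bahr, C.-G. Esseen (1965). *Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2.* Ann. Math. Statist. 36, 299–303.

L. D. Brown, R. H. Farrell (1990). *A lower bound for the risk in estimating the value of a probability density.* J. Amer. Statist. Assoc. 85, 1147–1153.

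S. X. Chen (1997). *Empirical likelihood-based kernel density estimation.* Austral. J. Statist. 39, 47–56.

A. S. Dalalyan, G. K. Golubev, A. B. Tsybakov (2006). *Penalized maximum likelihood and semiparametric second-order efficiency.* Ann. Statist. 34, 169–201.

A. Derumigny, J. Schmidt-Hieber (2023). *On lower bounds for the bias-variance trade-off.* Ann. Statist. 51; arXiv:2006.00278.

S. Efromovich (2005). *Estimation of the density of regression errors.* Ann. Statist. 33, 2194–2227.

J. C. Escanciano, J. R. Terschuur (2026). *The statistical cost of second-order orthogonality.* arXiv:2611.25702.

D. Kh. Fuk, S. V. Nagaev (1971). *Probability inequalities for sums of independent random variables.* Theory Probab. Appl. 16, 643–660.

G. Golubev, W. Härdle (2000). *Second order minimax estimation in partial linear models.* Math. Methods Statist. 9, 160–175.

S. Kiwitt, E.-R. Nagel, N. Neumeyer (2008). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Math. Methods Statist. 17, 241–260.

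T. A. Louis (1982). *Finding the observed information matrix when using the EM algorithm.* J. Roy. Statist. Soc. B 44, 226–233.

B. Muhsal, N. Neumeyer (2010). *A note on residual-based empirical likelihood kernel density estimation.* Electron. J. Stat. 4. Numbering refers to Preprint 2010-05, Universität Hamburg.

U. U. Müller, A. Schick, W. Wefelmeyer (2005). *Weighted residual-based density estimators for nonlinear autoregressive models.* Statist. Sinica 15, 177–195.

V. Oryshchenko, R. J. Smith (2019). *Improved density and distribution function estimation.* Electron. J. Stat. 13. Numbering and conditions refer to arXiv:1711.04793.

A. B. Owen (2001). *Empirical Likelihood.* Chapman & Hall.

S. Plancade (2009). *Estimation of the density of regression errors by pointwise model selection.* Math. Methods Statist. 18, no. 4.

J. Qin, J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

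R. Samb (2011). *Nonparametric estimation of the density of regression errors.* C. R. Math. 349, 1281–1285.

A. Schick (1986). *On asymptotically efficient estimation in semiparametric models.* Ann. Statist. 14, 1139–1151.

A. W. van der Vaart, J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.
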